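\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\PhiN}{\Phi_{\mathcal{N}}}
\newcommand{\Up}{U_{\perp}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Upop}{U_{\mathrm{pop}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Repetition Replaces Gaussian Noise:\\
Exact Tests of Basis Misspecification in Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basis-restricted model for a repeated inverse problem can be checked on the complement of its range. The sphericity test used for this is exact because the noise is assumed Gaussian. We ask what remains exactly testable when the noise is i.i.d.\ with an unknown law, and how many realisations it takes. We first characterise the alternatives against which some exact test has power. With $n$ sensors and a generic model range of dimension $r$, there is a transition at $r=n/2$. Below it, one realisation admits an exact test with power against Gaussian out-of-basis variation. Above it, the number needed is within a factor of four of $2r-n+2$. With fewer, every exact test on the complement has power equal to its level, however large the misspecification. Repetition helps because projecting across realisations as well as sensors gives a square matrix whose null law is invariant under transposition. From this symmetry we build a randomised test that is exact for every noise law. Suppose that $r/n$ stays below one, the number of realisations grows faster than $n$, and the noise has eight moments. Then its local power can be made arbitrarily close to the Gaussian power law of John's test.
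\end{abstract}

\section{Introduction}

A repeated linear inverse problem observes $N$ fields through one operator $H$ with $n$ sensors. If the prior is restricted to a basis $\Phi$, the data are
\[
  y_i=Gw_i+s_i+\varepsilon_i,\qquad G=H\Phi,
\]
where $s_i$ is the image of the out-of-basis part of field $i$. \citet{gg2026} showed that the fitted noise variance absorbs $s_i$, so that checks of residual magnitude pass while field coverage fails. Their remedy is to project onto the complement of $\range(G)$ and apply the sphericity test of \citet{john1971}. They also determined what an exact test on the complement can use, and found a blind spot: Gaussian variation that is isotropic there.

These conclusions about testing assume Gaussian noise, and the assumption matters. For Laplace noise and no projection, the limit law of \citet{wangyao2013} gives the Gaussian-calibrated test a rejection rate of $0.44$ at nominal level $0.05$. A practitioner who must estimate the scale of the noise seldom knows its shape. We therefore ask what is hidden when the \emph{whole noise law} is a nuisance parameter.

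The natural tool is to permute the noise entries, but the projection mixes them. General permutation tests for regression need the rank of the design to be below half the number of observations \citep{leibickel2021,wen2022}. Repetition seems not to help. If $G$ has rank $r$, the stacked design has rank $Nr$ and $Nn$ rows, so the ratio is $r/n$ at every $N$.

It does help. Take $N=n$, let $E$ be the $n\times n$ noise array, and let $a,b\perp\range(G)$. Under correct specification,
\begin{equation}\label{eq:basic}
  \sum_{i=1}^n b_i\,a^\top y_i=b^\top Ea
  \;\overset{d}{=}\;a^\top Eb=\sum_{i=1}^n a_i\,b^\top y_i ,
\end{equation}
because $E$ and $E^\top$ have the same law. Both sides are observable. A contrast between sensors has been reused as a set of weights on realisations.

We prove four results.
\begin{itemize}\itemsep2pt
\item An alternative is visible to some exact test if and only if it distinguishes two contrasts whose coefficients are rearrangements of each other (Theorem~\ref{thm:criterion}).
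\item Under mild conditions, \eqref{eq:basic} fails for every alternative that any exact test can see. Among Gaussian alternatives, not knowing the noise law adds nothing to the blind spot (Proposition~\ref{prop:transpose}).
\item For generic $G$, the number of realisations needed to see Gaussian misspecification is $1$ when $r<n/2$, and of order $2r-n+2$ otherwise (Theorem~\ref{thm:threshold}).
\item An explicit exact test recovers the Gaussian power law, up to an arbitrarily small loss, once $N$ is a large multiple of $n$ (Theorem~\ref{thm:power}). By the previous result, this order is necessary when $r/n$ stays above $1/2$.
\end{itemize}

Permuted contrasts, completeness of order statistics and martingale tests are established ideas, credited in Section~\ref{sec:related}. Table~\ref{tab:status} lists the scope of each result.

\begin{table}[t]
\caption{Scope of the results. \textsc{exact} results hold at finite $(N,n,r)$.}
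\label{tab:status}
\begin{center}\small
\begin{tabular}{ll>{\raggedright\arraybackslash}p{0.44\textwidth}}
\toprule
result & status & conditions\\
\midrule
Thm.~\ref{thm:criterion}: visible alternatives & \textsc{exact} & every $G$; noise with a density\\
Prop.~\ref{prop:transpose}(a), Thm.~\ref{thm:power}(a): level & \textsc{exact} & every $G$ and every noise law\\
Prop.~\ref{prop:transpose}(b): blind spot & \textsc{exact} & signal with an exponential moment; generic $G$ or symmetric signal\\
Thm.~\ref{thm:threshold}: realisations needed & \textsc{exact} & almost every $G$; bounds differ by a factor of at most $16$\\
Thm.~\ref{thm:power}(b): power & \textsc{asymptotic} & $N/n\to\infty$; Gaussian signal; eight noise moments\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Setup}\label{sec:setup}

The matrix $G$ is known and has rank $r\ge1$. Write $\cU=\range(G)^\perp$ and $p=n-r$, and assume $p\ge2$. Let $\Up\in\R^{n\times p}$ be an orthonormal basis of $\cU$, with rows $u_j^\top$. The complement residuals are $z_i=\Up^\top y_i$. Stack the $y_i$, $s_i$, $\varepsilon_i$ and $z_i$ as the rows of $Y$, $\Xi$, $E$ and $Z$. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm.

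The entries of $E$ are i.i.d.\ with unknown law $F$, independent of $\Xi$. The coefficients $w_i$ are arbitrary. The null hypothesis is $\Xi=0$. In a \emph{Gaussian alternative} the $s_i$ are i.i.d.\ $\Nor(0,K)$ for some covariance $K$, and $F$ is any law with a density. If $H$ has full row rank, every law of $\Up^\top s_i$ arises from some out-of-basis field.

A \emph{test} is a measurable function $\phi$ of $Z$ with values in $[0,1]$, read as a rejection probability. Fix $\alpha\in(0,1)$. The test is \emph{exact} if $\E\phi=\alpha$ under the null for every $F$ with a density. The tests we construct have this property for all $F$.

``Almost every $G$'' refers to Lebesgue measure on $\R^{n\times r}$. Equivalently, $\cU$ lies outside a null set of the Grassmannian of $p$-planes in $\R^n$.

\section{What an Exact Test Can See}\label{sec:criterion}

Let $L$ be the space of $N\times n$ matrices with all rows in $\cU$. For $A\in L$ the contrast $\ip{A}{Y}=\ip{A}{\Xi+E}$ is a function of $Z$. Call $A,A'\in L$ a \emph{rearrangement pair} if they have the same $Nn$ entries, counted with multiplicity. The two contrasts of such a pair have the same null law. The next theorem shows that an exact test has nothing else to detect.

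\begin{theorem}[Exact tests are tests of rearrangements]\label{thm:criterion}
Fix $N$, any law of $\Xi$, and a noise law with a density. Let $\chi(A)=\E e^{\mathrm{i}\ip{A}{\Xi+E}}$. Every exact test has power $\alpha$ against this alternative if and only if $\chi(A)=\chi(A')$ for every rearrangement pair. Otherwise some exact test has power above $\alpha$.
\end{theorem}

\begin{proof}
If $\chi(A)\ne\chi(A')$ for a rearrangement pair, then
\[
  \phi=\alpha+\tfrac12\min(\alpha,1-\alpha)\,
  \operatorname{Re}\big\{e^{\mathrm{i}\vartheta}\big(e^{\mathrm{i}\ip{A}{Y}}-e^{\mathrm{i}\ip{A'}{Y}}\big)\big\}
\]
is exact, and its power exceeds $\alpha$ for a suitable $\vartheta$.

Conversely, suppose that $\chi$ agrees on all pairs. Let $\phi$ be exact with power $\beta$, and regard it as a function on $\R^{N\times n}$. Let $\nu$ be the law of $\Xi+E$, which has a density. List the permutations of the $Nn$ entries as $\pi_1,\dots,\pi_J$, and put
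\[
  L_j=\pi_jL,\qquad \nu_j=\nu\circ\pi_j^{-1},\qquad f_j=\phi\circ\pi_j^{-1}-\alpha .
\]
Then $f_j$ depends only on the projection onto $L_j$, and $\int f_j\,d\nu_j=\beta-\alpha$.

\emph{Completeness.} Take $F=\sum_{l\le Nn}c_lF_l$, a mixture of uniform laws $F_l$ on intervals. The integral $\int(\phi-\alpha)\,dF^{\otimes Nn}$ is a homogeneous polynomial in $c$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $c_1\cdots c_{Nn}$ shows that $\sum_jf_j$ integrates to zero over every box. Hence $\sum_jf_j=0$ almost everywhere.

\emph{Consistency.} If $X\in L_j\cap L_l$, then $\pi_j^{-1}X$ and $\pi_l^{-1}X$ form a rearrangement pair. So the characteristic functions of $\nu_j$ and $\nu_l$ agree on $L_j\cap L_l$, and the two laws have the same marginal there.

\emph{Gluing.} Let $\lambda_l$ be the centred Gaussian law on $L_l^\perp$ with covariance $\tau^2I$. With products denoting convolution, define the signed measures
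\[
  \omega_l=\lambda_l\prod_{l'<l}(\delta_0-\lambda_{l'}),\qquad
  \mu=\sum_l\nu_l\,\omega_l .
\]
The measure $\mu$ has a density, so $\sum_j\int f_j\,d\mu=0$. By telescoping, $\sum_l\omega_l=\delta_0-\prod_l(\delta_0-\lambda_l)$. The function $f_j$ is invariant under translation by $L_j^\perp$, so it integrates to zero against any finite measure with a factor $\delta_0-\lambda_j$. Therefore
\begin{equation}\label{eq:glue}
  \int f_j\,d\mu=\beta-\alpha+\sum_l\int f_j\,d\big[(\nu_l-\nu_j)\,\omega_l\big].
\end{equation}
In absolute value, the $l$th term is at most $2^{l-1}$ times the $L^1$ norm of the marginal of $(\nu_l-\nu_j)\lambda_l$ on $L_j$. We show that this norm tends to zero as $\tau\to\infty$.

Write $L_j=(L_j\cap L_l)\oplus W$ orthogonally. The marginal of $\nu_l-\nu_j$ on $L_j$ has a density $q(x,w)$, and $\int q(x,w)\,dw=0$ for almost every $x$ by consistency. If $W=0$, then $q=0$. Otherwise, $L_l^\perp$ projects onto $W$, so the marginal of $\lambda_l$ is a nondegenerate Gaussian on $W$ of scale $\tau$. Call its density $g_\tau$. The norm is then at most
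\[
  \iint|q(x,w)|\;\|g_\tau(\cdot-w)-g_\tau\|_{L^1}\,dx\,dw ,
\]
which tends to zero by dominated convergence. Summing \eqref{eq:glue} over $j$ and letting $\tau\to\infty$ gives $\beta=\alpha$.
\end{proof}

For a Gaussian alternative, with $\hat F$ the characteristic function of the noise,
\begin{equation}\label{eq:gausscf}
  \chi(A)=\exp\big\{-\tfrac12\tr(KA^\top A)\big\}\prod_{i,j}\hat F(A_{ij}).
\end{equation}
The product is the same for both members of a pair, and it is nonzero when $F$ is Gaussian. So some exact test has power against some Gaussian alternative precisely when there is a rearrangement pair with $A^\top A\ne A'^\top A'$.

\section{A Transposition Symmetry on the Complement}\label{sec:transpose}

Take $n$ realisations and apply the projection a second time, across realisations:
\[
  M:=\Up^\top Z=\Up^\top Y\Up\in\R^{p\times p}.
\]
For $a\in\cU$, let $P_m(a)=\sum_ja_j^m$, and let $\kappa_m(a)$ be the $m$th cumulant of $a^\top s_i$.

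\begin{proposition}[Transposition and the blind spot]\label{prop:transpose}
\textbf{(a) Null symmetry.} Under the null, $M\overset{d}{=}M^\top$ for every $G$ and every $F$.

\textbf{(b) Blind spot.} Let $F$ have a density, and let the $s_i$ be i.i.d.\ with $\E e^{c\|s_i\|}<\infty$ for some $c>0$. Assume that for each odd $m$, either $P_m\not\equiv0$ or $\kappa_m\equiv0$ on $\cU$. The following are equivalent.
\begin{enumerate}\itemsep0pt
\item[(i)] Every exact test, at every $N$, has power $\alpha$.
\item[(ii)] $M\overset{d}{=}M^\top$.
\item[(iii)] For each $m$ there is a constant $c_m$ with $\kappa_m=c_mP_m$ on $\cU$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $M=\Up^\top E\Up$, and $E\overset{d}{=}E^\top$.

(b) For any $p\times p$ matrix $S$, the matrix $\Up S\Up^\top$ and its transpose form a rearrangement pair. Their contrasts are $\ip{S}{M}$ and $\ip{S}{M^\top}$. So (i) implies (ii) by Theorem~\ref{thm:criterion}.

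Assume (ii) and take $a,b\in\cU$. Then $\chi(t\,ba^\top)=\chi(t\,ab^\top)$. The noise factors on the two sides are equal, and nonzero for small $t$. Cancel them, take logarithms and compare coefficients of $t^m$. This gives
\[
  P_m(b)\,\kappa_m(a)=P_m(a)\,\kappa_m(b).
\]
If $P_m(b)\ne0$ for some $b$, take $c_m=\kappa_m(b)/P_m(b)$. If not, then $m$ is odd and $\kappa_m\equiv0$. This proves (iii).

Under (iii), the $m$th cumulant of $\ip{A}{\Xi}$ is $c_m\sum_{i,j}A_{ij}^m$, which is the same for both members of a pair. The exponential moment makes the cumulants determine the law. Theorem~\ref{thm:criterion} then gives (i).
\end{proof}

The assumption on odd $m$ holds for almost every $G$, and for every $G$ when the signal is symmetric. For a Gaussian alternative, (iii) reduces to $\Up^\top K\Up\propto I_p$. This is the blind spot that \citet{gg2026} found under Gaussian noise.

\section{The Number of Realisations}\label{sec:threshold}

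Let $N_\ast(G)$ be the least $N$ at which some exact test has power above $\alpha$ against some Gaussian alternative.

\begin{theorem}[Transition at half the sensors]\label{thm:threshold}
For every $G$, $N_\ast(G)\le r+1$. For almost every $G$ the following hold.

\textbf{(a)} If $2r<n$, then $N_\ast(G)=1$.

\textbf{(b)} If $2r\ge n$ and $k:=2r-n+2$, then
\[
  \frac k4\;<\;N_\ast(G)\;\le\;4k .
\]
For $N\le k/4$, every exact test has power exactly $\alpha$ against every Gaussian alternative.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion} and \eqref{eq:gausscf}, we must decide when a rearrangement pair with $A^\top A\ne A'^\top A'$ exists.

\emph{The bound $r+1$.} A reduced echelon basis of $\cU$ contains independent vectors $a,b$ with at most $r+1$ nonzero entries each. Delete zero rows from $ba^\top$ and $ab^\top$ until $r+1$ rows remain in each. The resulting pair has Gram matrices $\|b\|^2aa^\top\ne\|a\|^2bb^\top$.

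\emph{Part (a).} Let $\Pi$ be the cyclic shift of $\R^n$. Since $2p>n$, some nonzero $a$ has $a,\Pi a\in\cU$. Their Gram matrices agree only if $\Pi a=\pm a$, that is, only if $a$ is constant or alternating. Almost every $\cU$ contains no such vector.

\emph{Lower bound: a subspace that does not depend on $G$.} Fix $N\le k/4$ and a permutation $\pi$ of the $Nn$ entries. Let $\mathcal V$ be the space of $2N\times n$ matrices obtained by stacking $A$ on $\pi A$, where $A$ ranges over all of $\R^{N\times n}$. Put $\Omega=\operatorname{diag}(I_N,-I_N)$. Since $\pi$ is orthogonal,
\begin{equation}\label{eq:isotropic}
  \tr(X^\top\Omega X')=0\qquad\text{for all }X,X'\in\mathcal V .
\end{equation}
For a subspace $\mathcal S\subseteq\R^{2N}$, let $\mathcal V_{\mathcal S}$ consist of the $X\in\mathcal V$ with all columns in $\mathcal S$. Among the maximisers of
\[
  \dim\mathcal V_{\mathcal S}-\tfrac n2\dim\mathcal S ,
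\]
choose one of least dimension and call it $\mathcal K$.

We claim that the bilinear form $\Omega$ vanishes on $\mathcal K$. Let $\mathcal K_0=\{x\in\mathcal K:x^\top\Omega\mathcal K=0\}$. Then $\Omega$ induces a nondegenerate symmetric form on $\mathcal K/\mathcal K_0$, and hence on $(\mathcal K/\mathcal K_0)^n$. Reducing columns modulo $\mathcal K_0$ maps $\mathcal V_{\mathcal K}$ into the latter space, with kernel $\mathcal V_{\mathcal K_0}$. By \eqref{eq:isotropic} the image is orthogonal to itself, so it has at most half the dimension of that space:
\[
  \dim\mathcal V_{\mathcal K}-\dim\mathcal V_{\mathcal K_0}\le\tfrac n2(\dim\mathcal K-\dim\mathcal K_0).
\]
Thus $\mathcal K_0$ is also a maximiser. Minimality gives $\mathcal K_0=\mathcal K$, which is the claim.

\emph{Lower bound: every pair has its columns in $\mathcal K$.} Write $\bar X$ for $X$ with its columns reduced modulo $\mathcal K$, in a fixed basis of the quotient. The rows of $\bar X$ are linear combinations of those of $X$. For $1\le s\le p$, consider the semialgebraic set
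\[
  \mathcal I_s=\big\{(\bar X,\cU):X\in\mathcal V,\ \bar X\text{ has rank }s,\ \text{the rows of }\bar X\text{ lie in }\cU\big\}.
\]
We bound its dimension by adding dimensions of images and fibres \citep{bcr1998}.
\begin{itemize}\itemsep0pt
\item The column space $\mathcal S/\mathcal K$ of $\bar X$ ranges over a Grassmannian of dimension at most $s(2N-s)$.
\item Given $\mathcal S$, the matrix $\bar X$ lies in a space of dimension $\dim\mathcal V_{\mathcal S}-\dim\mathcal V_{\mathcal K}$. This is at most $ns/2$, because $\mathcal K$ is a maximiser.
\item Given $\bar X$, the $p$-planes containing its rows form a set of dimension $(p-s)r$.
\end{itemize}
Scaling $\bar X$ preserves $\mathcal I_s$, so its nonempty fibres over $\cU$ have dimension at least one. The planes $\cU$ that occur therefore form a set of dimension at most
\[
  pr-1+s\big(2N-s+\tfrac n2-r\big)\le pr-1 .
\]
The inequality uses $s\ge1$ and $2N\le r-n/2+1$. The Grassmannian of $p$-planes has dimension $pr$, so this set is null.

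Discard these null sets for the finitely many $N$, $\pi$ and $s$. For any remaining $\cU$, stack a rearrangement pair $(A,\pi A)$ as $X$. Then $\bar X=0$, so the columns of $X$ lie in $\mathcal K$. Hence
\[
  A^\top A-(\pi A)^\top(\pi A)=X^\top\Omega X=0 .
\]

\emph{Upper bound: two partial matches.} Almost every $\cU$ has a basis matrix $V\in\R^{n\times p}$ whose entries are algebraically independent over $\mathbb Q$. Write $v_j^\top$ for its rows, and note that $n\ge2p$. Consider the equations
\begin{equation}\label{eq:match}
  v_j^\top x'=v_{j+1}^\top x,\qquad j=1,\dots,2p-2,
\end{equation}
in $x,x'\in\R^p$. Their solution space has dimension at least two. Since $2p-2\ge p$, the vectors $v_{j+1}-v_j$ span $\R^p$, and so do the vectors $v_{j+1}+v_j$. Both maps $(x,x')\mapsto x\pm x'$ are therefore injective on solutions.

Choose a nonzero solution $(x_1,x_1')$ with entries in the field generated by $v_1,\dots,v_{2p-1}$. Choose a second solution with $x_2+x_2'$ parallel to neither $x_1+x_1'$ nor $x_1-x_1'$. The quadratic forms
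\[
  q_l(t)=(t^\top x_l)^2-(t^\top x_l')^2=t^\top(x_l+x_l')\;t^\top(x_l-x_l'),\qquad l=1,2,
\]
are linearly independent, by unique factorisation. Put $a_l=Vx_l$ and $b_l=Vx_l'$, and let
\[
  d_l=\|a_l\|^2-\|b_l\|^2=\sum_jq_l(v_j).
\]
Then $d_1\ne0$, because it is a nonconstant polynomial in $v_n$ over the field generated by the other rows.

By \eqref{eq:match}, $2p-2$ entries of $a_l$ match entries of $b_l$. Let $\tilde a_l,\tilde b_l\in\R^k$ list the $n-2p+2=k$ unmatched entries. Write $[X]$ for the counting measure of the entries of a vector or matrix $X$. Then
\[
  \zeta_l:=[a_l]-[b_l]=[\tilde a_l]-[\tilde b_l],\qquad d_l=\|\tilde a_l\|^2-\|\tilde b_l\|^2 .
\]

\emph{Upper bound: cancelling the unmatched entries.} Define two $4k\times n$ matrices with rows in $\cU$:
\[
  A=\begin{pmatrix}\tilde a_2a_1^\top\\ \tilde b_2b_1^\top\\ \tilde b_1a_2^\top\\ \tilde a_1b_2^\top\end{pmatrix},
  \qquad
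  A'=\begin{pmatrix}\tilde b_2a_1^\top\\ \tilde a_2b_1^\top\\ \tilde a_1a_2^\top\\ \tilde b_1b_2^\top\end{pmatrix}.
\]
We have $[xy^\top]=[x]\star[y]$, where $\star$ is multiplicative convolution. This operation is commutative, so $[A]-[A']=\zeta_2\star\zeta_1-\zeta_1\star\zeta_2=0$. Thus $(A,A')$ is a rearrangement pair. Finally,
\[
  A^\top A-A'^\top A'=d_2\big(a_1a_1^\top-b_1b_1^\top\big)-d_1\big(a_2a_2^\top-b_2b_2^\top\big).
\]
This is nonzero, because $d_1\ne0$ and $q_1,q_2$ are linearly independent.
\end{proof}

The lower bound also covers unbiased tests. Suppose that a test has null rejection probability at most $\alpha$, and power at least $\alpha$ against every anisotropic Gaussian alternative. As the signal shrinks to zero, the law of $Z$ converges in total variation to a null law. The test is therefore exact, and Theorem~\ref{thm:threshold} applies to it.

\section{Recovering the Gaussian Power Law}\label{sec:power}

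Let $\Sigma=\Cov(z_i)$ and $\Upop=p\tr(\Sigma^2)/(\tr\Sigma)^2-1$. Suppose that $N\Upop/2\to h$. For Gaussian data with $N$ proportional to $p$ and bounded normalised spectrum, John's test has limiting power $\PhiN(h-z_\alpha)$ \citep{gg2026}. Here $\PhiN$ is the standard normal distribution function and $z_\alpha=\PhiN^{-1}(1-\alpha)$.

Simply comparing $M$ with $M^\top$ wastes data, since $M$ keeps only $p$ combinations of $n$ realisations. Averaging over orderings of the realisations recovers the rest. The average still has null mean zero, but it need not be symmetric. We therefore turn mean-zero increments into an exact test through a martingale.

\paragraph{Increments.} Split $nB$ of the realisations into $B=\lfloor N/n\rfloor$ blocks $Z_1,\dots,Z_B\in\R^{n\times p}$. Divide all residuals by $\hat\sigma=\|Z_1\|/\sqrt{np}$. If $\hat\sigma=0$, return $\phi=\alpha$. Put
\[
  Q_b=n^{-1/2}\big(Z_b^\top Z_b-p^{-1}\|Z_b\|^2I_p\big),\qquad
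  S_b=Q_1+\dots+Q_b,\qquad S_0=0 .
\]
For an $n\times n$ permutation matrix $\Pi$, let $M=\Up^\top\Pi Z_b$ and
\[
  W_b(\Pi)=\frac{\sqrt n}{Bp^2}\,\ip{S_{b-1}}{M^\top M-MM^\top}.
\]
Draw independent uniform permutations $\Pi_{b,1},\dots,\Pi_{b,B}$ for each block. Let $\clip$ be the projection of $\R$ onto $[-c,c]$, with $c=B^{-1/4}$, and set
\[
  X_b=\frac1B\sum_{l=1}^B\clip W_b(\Pi_{b,l}),\qquad T_b=X_1+\dots+X_b,\qquad T_0=0 .
\]

\paragraph{Decision rule.} Fix $\eta>0$. Let $t_b=b(b-1)/B^2$ and
\[
  g(t,x)=\PhiN\Big(\frac{x-z_\alpha\sqrt{1+\eta}}{\sqrt{1+\eta-t}}\Big).
\]
Start from $\phi_0=\alpha$. If $c/\sqrt\eta\le\phi_{b-1}\le1-c/\sqrt\eta$, put
\begin{equation}\label{eq:update}
  \phi_b=\phi_{b-1}+g_x(t_{b-1},T_{b-1})\,X_b ,
\end{equation}
where $g_x=\partial g/\partial x$. Otherwise put $\phi_b=\phi_{b-1}$. Reject with probability $\phi_B$.

\begin{theorem}[Exact level with the Gaussian power law]\label{thm:power}
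\textbf{(a) Level.} For every $G$, every $N\ge n$ and every noise law, $\phi_B\in[0,1]$, and $\E\phi_B=\alpha$ under the null.

\textbf{(b) Power.} Consider any sequence of problems such that
\begin{enumerate}\itemsep0pt
\item[(H1)] $n\to\infty$, $N/n\to\infty$ and $n/p$ is bounded;
\item[(H2)] the noise has mean zero and variance $\sigma^2>0$, and $\E\varepsilon_{ij}^8/\sigma^8$ is bounded;
\item[(H3)] the $s_i$ are i.i.d.\ centred Gaussian, and $N\Upop/2\to h\in[0,\infty)$.
\end{enumerate}
Then
\[
  \E\phi_B\to\PhiN\Big(\frac{h}{\sqrt{1+\eta}}-z_\alpha\Big).
\]
\end{theorem}

\begin{proof}[Proof of (a)]
Since $|g_x|\le\eta^{-1/2}$ and $|X_b|\le c$, no update leaves $[0,1]$. We have $X_1=0$. For $b\ge2$, condition on the earlier blocks and on all the permutations. Under the null, the noise array of block $b$ with its rows permuted is still i.i.d., so $M\overset{d}{=}M^\top$. Transposition changes the sign of $W_b$, and $\clip$ is odd and bounded. So $X_b$ has conditional mean zero, and $\phi_b$ is a martingale started at $\alpha$.
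\end{proof}

Appendix~\ref{app:power} proves (b), which places no condition on the geometry of $G$.

Because (b) holds along every sequence, it also applies when $N$ is a large fixed multiple of $n$. Fix a tolerance, and bounds on $n/p$, on the moment in (H2) and on $N\Upop$. A subsequence argument gives $\eta$ and $C$ such that the power is within that tolerance of $\PhiN(N\Upop/2-z_\alpha)$ whenever $n\ge C$ and $N\ge Cn$. For example, at $r=3n/4$ and generic $G$, exact tests have no power against Gaussian alternatives with $n/8$ realisations. With $Cn$ realisations they have nearly the power of John's test.

\section{Related Work}\label{sec:related}

\paragraph{Complement and sphericity tests.} The setting, the Gaussian blind spot and the benchmark power law come from \citet{gg2026}, who list non-Gaussian noise as a limitation. \citet{chen2010} and \citet{wangyao2013} calibrate sphericity tests for non-Gaussian data asymptotically, under moment conditions. Our $T_B$ approximates a U-statistic of the kind used by \citet{chen2010}. Sign and rank tests \citep{hallin2006} are distribution-free under spherical symmetry, which an i.i.d.\ noise vector has only when it is Gaussian.

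\paragraph{Exact tests in regression.} The closest work is \citet{leibickel2021}. They introduced contrasts that remove the nuisance coefficients and are cyclic shifts of one another, and Theorem~\ref{thm:threshold}(a) is their idea. Their test needs about $1/\alpha$ observations per regressor. \citet{wen2022} obtain a valid test with more than two per regressor. \citet{guan2024} and \citet{li2026} study tests that also regress on a permuted copy of the design. These papers test regression coefficients under a general design, and do not use the structure $I_N\otimes G$ that repetition supplies.

\paragraph{Rearrangements.} Identically distributed linear forms are a classical subject \citep{klr1973}. Pairs in which each entry stays in its own column are the switching components of discrete tomography, and are the obstruction to injectivity of sorting embeddings \citep{mps2008,dym2025,lester2026}. Our pairs may move entries between columns and must change the Gram matrix. Bounds for switching components do not determine $N_\ast(G)$, and we use none.

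\paragraph{Tools.} The first step in the converse of Theorem~\ref{thm:criterion} is the completeness of order statistics \citep{lehmann2005}. The gluing step is in the spirit of bounded approximate identities for ideals of $L^1$ \citep{liu1973}. The subspace $\mathcal K$ is an analogue of the destabilising subbundles of \citet{harder1975}. Tracking a Gaussian payoff through the heat equation, as in \eqref{eq:update}, follows the central limit argument of \citet{shafer2001}. \citet{koning2025} represent tests as martingales in $[0,1]$.

\paragraph{What is new here.} To our knowledge, the use of transposition on repeated residuals, the criterion of Theorem~\ref{thm:criterion} and the order $2r-n+2$ are new. We know of no earlier complement test that is exact for all i.i.d.\ noise and has the Gaussian power law when $r>n/2$.

\section{Discussion and Limitations}

Estimating the noise scale hides isotropic Gaussian variation. Leaving the entire noise law unknown hides no further Gaussian variation, provided that there are enough realisations. Once the model range takes up half of the observation space, the number needed grows linearly in the excess rank.

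We have determined the order of $N_\ast(G)$ but not the constant. The lower bound is for almost every $G$, and special operators can do better: if $\cU$ is a coordinate subspace, one realisation suffices at every $r$. The bound concerns exact and unbiased tests on the complement. It does not exclude biased tests of level at most $\alpha$.

The sensors must share one noise law. A rejection can therefore reflect correlated or heteroskedastic noise as well as an inadequate basis. The test of Section~\ref{sec:power} is randomised, and its power result is asymptotic. All results here are theoretical, and we have not measured power at finite $N/n$.

\appendix
\section{Proof of Theorem~\ref{thm:power}(b)}\label{app:power}

This appendix establishes the power law of Section~\ref{sec:power}. We show that $T_B\Rightarrow\Nor(h,1)$, and then that $\phi_B$ is close to $g(1,T_B)$. The letter $C$ denotes constants that do not depend on $n$, $B$ or $b$. We use $p\le n\le Cp$ throughout. The $\sigma$-field $\mathcal F_b$ is generated by the first $b$ blocks and their permutations.

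\emph{Step 0: scale and moments.} The test is scale-invariant, so take $\tr\Sigma=p$. Then $\sigma\le1$, and $\Delta:=\Sigma-I_p$ satisfies
\[
  \|\Delta\|^2=p\Upop\le C/B .
\]
In this proof $Q_b$, $S_b$ and $W_b$ are computed without dividing by $\hat\sigma$. So $X_b$ is an average of values $\clip(\theta W_b)$, where $\theta=\hat\sigma^{-4}$.

Let $x$ be a linear function of independent centred variables with unit variance and bounded eighth moments, and let $\Cov(x)$ have bounded operator norm. For every fixed matrix $A$, Lemma~B.26 of \citet{bai2010} gives
\begin{equation}\label{eq:qf}
  \E\,\big|x^\top Ax-\E x^\top Ax\big|^4\le C\|A\|^4 .
\end{equation}
In particular, $\E\|z_i\|^8\le Cp^4$, and $\theta\to1$ in probability.

\emph{Step 1: the leading martingale.} We have $\E Q_b=\sqrt n\,\Delta$. Write $Q_b^\circ$ and $S_b^\circ$ for the centred versions of $Q_b$ and $S_b$, and put
\[
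  V_b=\frac{\ip{S_{b-1}^\circ}{Q_b^\circ}}{Bp}.
\]
Let $\mathcal C$ be the covariance operator of $Q_b$ on traceless symmetric matrices. With $k_4$ the fourth cumulant of the noise,
\[
  \ip{S}{\mathcal CS}=\Var(z_i^\top Sz_i)=2\tr(S\Sigma S\Sigma)+k_4\sum_{j=1}^n(u_j^\top Su_j)^2 .
\]
The last sum is at most $\|\Up S\Up^\top\|^2=\|S\|^2$, and it is a quadratic form of rank at most $n$. So $\mathcal C$ is twice the identity, plus an operator of norm $o(1)$, plus a bounded operator of rank at most $n$. The space has dimension $p(p+1)/2-1$. Hence $\mathcal C$ is bounded and $\tr\mathcal C^2=(2+o(1))p^2$.

The matrix $\sqrt n\,S_b^\circ$ is a sum of $bn$ i.i.d.\ centred terms. Each has covariance $\mathcal C$, and its norm has fourth moment at most $Cp^4$. Let $\mathcal A$ be either $\mathcal C$ or the identity. Separating diagonal and off-diagonal terms gives
\[
  \Var\ip{S_b^\circ}{\mathcal AS_b^\circ}
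  \le n^{-2}\big\{Cbn\,p^4+2(bn)^2\tr(\mathcal A\mathcal C\mathcal A\mathcal C)\big\}
  \le C\big(Bp^3+B^2p^2\big).
\]
Taking the identity, and using $\|\E S_b\|^2\le CBn$, we obtain
\begin{equation}\label{eq:Smoment}
  \E\|S_b^\circ\|^4+\E\|S_b\|^4\le CB^2p^4 .
\end{equation}
Now take $\mathcal A=\mathcal C$. The conditional variance
\[
  \gamma_b:=\E[V_b^2\mid\mathcal F_{b-1}]=\ip{S_{b-1}^\circ}{\mathcal CS_{b-1}^\circ}/(Bp)^2
\]
has mean $(1+o(1))\,2(b-1)/B^2$ and standard deviation $o(1/B)$, uniformly in $b$. Note that $2(b-1)/B^2=t_b-t_{b-1}$. Also, \eqref{eq:qf} applied conditionally and \eqref{eq:Smoment} give $\E V_b^4\le C/B^2$. Therefore
\begin{equation}\label{eq:clock}
  \sum_b\E\big|\gamma_b-(t_b-t_{b-1})\big|\to0,\qquad \sum_b\E V_b^4\to0 .
\end{equation}
Since $t_B\to1$, the martingale central limit theorem \citep[Corollary~3.1]{hall1980} gives $\sum_bV_b\Rightarrow\Nor(0,1)$.

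\emph{Step 2: clipping is negligible.} Fix $\Pi$ and condition on $S=S_{b-1}$, which is traceless. The rows of $M=\Up^\top\Pi Z_b$ are uncorrelated, each with covariance $\Sigma$. So $\ip{S}{M^\top M-MM^\top}$ has conditional mean $p\ip{S}{\Delta}$. It is a quadratic form in the entries of $M$, with a matrix of norm at most $2\sqrt p\,\|S\|$. Moreover
\[
  \ip{S}{\Delta}=(b-1)\sqrt n\,\|\Delta\|^2+\ip{S_{b-1}^\circ}{\Delta}.
\]
The first term is at most $C\sqrt n$. By \eqref{eq:qf}, the second has $L^4$ norm at most $C\sqrt B\|\Delta\|\le C$. Together with \eqref{eq:qf} and \eqref{eq:Smoment}, this bounds the $L^4$ norm of the quadratic form by $Cp^{3/2}\sqrt B$. Hence
\begin{equation}\label{eq:Wmoment}
  \E W_b(\Pi)^4\le C/B^2 .
\end{equation}
We have $|x-\clip x|\le x^4/c^3$. So the absolute clipping errors, summed over $b$, are $O_P(B^{-1}c^{-3})=O_P(B^{-1/4})$.

\emph{Step 3: averaging recovers every realisation.} Let $e=\Up^\top\mathbf 1$, so that $\|e\|^2\le n$. Let $R=\sum_{i\ne i'}z_iz_{i'}^\top$, where both indices run over block $b$. We have $M=\sum_ju_jz_{\pi(j)}^\top$ for a uniform ordering $\pi$ of the block, and $\sum_ju_ju_j^\top=I_p$. Averaging over $\pi$ gives
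\begin{align*}
  \E_\Pi M^\top M&=\frac pn\,Z_b^\top Z_b+\frac{\|e\|^2-p}{n(n-1)}\,R,\\
  \E_\Pi MM^\top&=\frac{\|Z_b\|^2}{n}\,I_p+\frac{\tr R}{n(n-1)}\,(ee^\top-I_p).
\end{align*}
Since $\tr S=0$, it follows that
\begin{equation}\label{eq:average}
  \E_\Pi W_b=\frac{\ip{S}{Q_b}}{Bp}
  +\frac{\sqrt n}{Bp^2}\cdot\frac{(\|e\|^2-p)\ip{S}{R}-(e^\top Se)\tr R}{n(n-1)} .
\end{equation}
The second term is a martingale difference, because $R$ is centred and independent of $\mathcal F_{b-1}$. For fixed symmetric $A$ we have $\E\ip{A}{R}^2=2n(n-1)\tr(A\Sigma A\Sigma)$. Hence
\[
  \E\ip{S}{R}^2\le CBn^4,\qquad \E(\tr R)^2\le Cn^3 .
\]
Splitting $S$ into its mean and its centred part gives
\[
  \E(e^\top Se)^2\le C\|e\|^4\big(B+B^2n\|\Delta\|^2\big)\le CBn^3 .
\]
So the second term of \eqref{eq:average} has variance at most $C/(Bn)$.

The first term of \eqref{eq:average} equals
\[
  V_b+\mu_b+\frac{(b-1)\sqrt n\,\ip{\Delta}{Q_b^\circ}}{Bp}+\frac{\sqrt n\,\ip{S_{b-1}^\circ}{\Delta}}{Bp},
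  \qquad \mu_b:=\frac{(b-1)\,n\Upop}{B}.
\]
Here $0\le\mu_b\le C/B$, and $\sum_b\mu_b=(B-1)n\Upop/2\to h$. The third summand is a martingale difference with variance at most $C/(Bn)$. The fourth has $L^1$ norm at most $C/(B\sqrt n)$. Finally, replacing $\E_\Pi$ by an average of $B$ independent draws adds a martingale difference with variance at most $C/B^2$, by \eqref{eq:Wmoment}.

Collecting terms,
\[
  X_b=\theta\,(V_b+\mu_b+\rho_b)+\rho_b',
\]
where the $\rho_b$ are martingale differences with $\sum_b\E\rho_b^2\to0$, and $\sum_b|\rho_b'|=o_P(1)$. Step~1 and Doob's inequality now give
\begin{equation}\label{eq:T}
  T_B\Rightarrow\Nor(h,1),\qquad \max_b|T_b|=O_P(1),\qquad \sum_b(X_b-V_b)^2=o_P(1).
\end{equation}
As $\sum_bV_b^2=O_P(1)$, the Cauchy--Schwarz inequality also gives $\sum_b|X_b^2-V_b^2|=o_P(1)$.

\emph{Step 4: tracking the rejection probability.} On $[0,1]\times\R$ the function $g$ has bounded derivatives of every order. It satisfies $g_t+g_{xx}/2=0$ and $g(0,0)=\alpha$. Write $\tau_b=t_b-t_{b-1}$. Taylor's formula at $(t_{b-1},T_{b-1})$ gives
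\[
  g(t_b,T_b)-g(t_{b-1},T_{b-1})
  =g_xX_b+\tfrac12g_{xx}\,(X_b^2-\tau_b)+O\big(|X_b|^3+|X_b|\tau_b+\tau_b^2\big).
\]
Since $|X_b|\le c\to0$, the absolute remainders sum to $o_P(1)$. For the middle term, write
\[
  X_b^2-\tau_b=(X_b^2-V_b^2)+(V_b^2-\gamma_b)+(\gamma_b-\tau_b).
\]
The absolute values of the first and third parts sum to $o_P(1)$, by Step~3 and \eqref{eq:clock}. The second part, multiplied by the bounded predictable factor $g_{xx}$, is a martingale difference. Its total variance tends to zero by \eqref{eq:clock}.

Let $\tilde\phi_b$ start at $\alpha$ and follow \eqref{eq:update} at every step. By Doob's inequality and the bounds above,
\[
  \max_b|\tilde\phi_b-g(t_b,T_b)|=o_P(1).
\]
By \eqref{eq:T}, with probability as close to one as we wish, all the values $g(t_b,T_b)$ lie in a fixed compact subset of $(0,1)$. Since $c/\sqrt\eta\to0$, we have $\phi_b=\tilde\phi_b$ for all $b$ with probability tending to one. Hence $\phi_B=g(1,T_B)+o_P(1)$. With $\xi\sim\Nor(0,1)$, boundedness of $\phi_B$ and \eqref{eq:T} give
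\[
  \E\phi_B\to\E\,\PhiN\Big(\frac{h+\xi-z_\alpha\sqrt{1+\eta}}{\sqrt\eta}\Big)
  =\PhiN\Big(\frac{h}{\sqrt{1+\eta}}-z_\alpha\Big).
\]
This completes the proof. \qed

\end{document}
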